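# Mesh-uniform model order reduction for a bilinear heat equation with Robin control – scalings, the optimal rate and time-weighted Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation of a bilinear system depends on a scaling parameter $\gamma$ in the Gramians. We ask for which choices of $\gamma$ the method converges uniformly under mesh refinement. We answer this for the finite difference model of a Robin controlled heat equation on the square, with constant initial temperature, no additive input, the mean temperature as output and controls of bounded energy. Let $\gamma_*$ be the mesh-dependent threshold above which the Gramians exist. Convergence is uniform if and only if $\gamma^2-\gamma_*^2$ stays in a compact subset of $(0,\infty)$. The error at order $r$ is then $O(\exp(-cr^{1/4}))$, and no bilinear reduced models achieve a better power of $r$ uniformly in the mesh. We also introduce a time-weighted Gramian for which $\gamma$ can be kept fixed. It gives Galerkin error bounds with dimension-independent constants for symmetric parabolic systems with bilinear terms of lower order, mildly regular initial states and controls in $L^2\cap L^p$, for suitable $p>2$.

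## 1 Introduction

We consider homogeneous bilinear systems
$$\dot x=Ax+\sum_{l=1}^m N_lx\,u_l,\qquad x(0)=X_0v_0\in\mathbb R^n,\qquad y=Cx,\tag{1}$$
that come from discretizing a parabolic equation in space. We assume $|v_0|\le1$ and write $\|\cdot\|_p$ for the norm of $L^p(0,\infty)$.

Redmann and Pontes Duff (2021) obtain (1) as the part of a bilinear system that carries the initial state. They apply balanced truncation (BT) with the solution of
$$AP_0+P_0A^\top+\gamma^{-2}\sum_lN_lP_0N_l^\top=-X_0X_0^\top\tag{2}$$
and its dual $Q$. The parameter $\gamma$ has to be so large that
$$A\otimes I+I\otimes A+\gamma^{-2}\sum_lN_l\otimes N_l\quad\text{is Hurwitz.}\tag{3}$$
Their error bound combines the truncated Hankel singular values (HSVs) with the factor $\exp(\gamma^2\|u\|_2^2/2)$. They test it on a heat model of Benner and Damm (2011) with a $10\times10$ grid, observe that the error depends on $\gamma$, and leave the best choice open.

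We ask what happens to this example when the grid is refined. *For which choices of $\gamma$ does one reduced order give a prescribed accuracy on all grids?*

The available theory does not decide this. On a $k\times k$ grid, (3) requires $\gamma^2>\gamma_*^2=\frac2\pi\log k+O(1)$. The exponential factor, which originates in Redmann (2021), therefore grows at least like $k^{\|u\|_2^2/\pi}$. The Galerkin bounds of Redmann and Pontes Duff (2022) rest on the same estimate. The infinite-dimensional theory of Becker and Hartmann (2019) needs bounded operators $N_l$, which excludes Robin control.

The logarithm itself is a known phenomenon. Equation (2) describes second moments when $u$ is replaced by white noise, and the heat equation with such a noise at a single point is critical. Following Caravenna, Sun and Zygouras (2023), Wei and Yu (2024) construct its limit in a window of noise intensities corresponding to $\gamma^2=\gamma_*^2+O(1)$. Our results concern the deterministic reduction error:

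- For the heat model, BT converges uniformly in $k$ exactly when $\gamma^2-\gamma_*^2$ stays away from $0$ and $\infty$. Choices such as $\gamma=2\gamma_*$ fail: as $k\to\infty$, they leave an error bounded below independently of the reduced order.
- If BT converges uniformly, it does so at the rate $\exp(-cr^{1/4})$. The power $1/4$ is optimal among all bilinear reduced models.
- A time weight in the Gramian removes the need to tune $\gamma$. This holds for a class of symmetric parabolic systems, at the price of more integrability of $u$.

Section 2 collects solution estimates and describes the heat model. Section 3 studies the Gramians. Section 4 contains the error bounds, which are combined in Theorem 4.5. Longer proofs are in the appendices.

## 2 Solution estimates and the heat model

Below, $|\cdot|$ is the Euclidean or spectral norm, $*$ is convolution on $[0,\infty)$, and a hat denotes the Laplace transform. The positive constants $c,K$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They never depend on $n$, $r$ or $u$.

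### 2.1 Galerkin estimates for (1)

We assume that, for some $\alpha\in[\frac12,1)$ and $\nu>0$,
$$A=A^\top\le-I,\qquad |d^\top N_lx|\le\nu[d][x]\ \text{ for all }d,x,l,\qquad \|(-A)^{1/8}X_0\|_F\le\nu.\tag{H}$$
Here $[x]=|x|^{1-\alpha}|x|_A^\alpha$ and $|x|_A^2=-x^\top Ax$. Constants may depend on $m,\alpha,\nu$. For conforming discretizations of coercive Robin control problems on Lipschitz domains, in $L^2$-orthonormal coordinates, the trace inequality gives the middle condition with $\alpha=\frac12$.

Given an orthogonal projection $\Pi$ of rank $r$, the Galerkin model is
$$\dot{\tilde x}=\Pi\Big(A+\sum_lu_lN_l\Big)\tilde x,\qquad\tilde x(0)=\Pi x(0),\qquad\tilde y=C\tilde x.\tag{4}$$
The first lemma reduces its error to that of a linear problem. Set $D(t)=e^{At}-e^{\Pi A\Pi t}\Pi$.

**Lemma 2.1.** *Assume (H), and let $u\in L^q$ with $q=1/(1-\alpha)$. For any initial state, $|x(t)|\le e^{K\|u\|_q^q-t/2}|x(0)|$, and the same holds for $\tilde x$. If $|x(0)|\le\nu$, then*
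$$\|x-\tilde x\|_2\lesssim e^{K\|u\|_q^q}\|\rho\|_\infty^{(1-\alpha)/2},\qquad \rho:=D(\cdot)x(0)+D*\sum_lu_lN_lx.$$

For $P\ge0$ with eigenvalues $\theta_1\ge\theta_2\ge\dots$, we write $\tau_r=\sum_{i>r}\theta_i$. The *model of order $r$ based on $P$* is (4), with $\Pi$ projecting onto $r$ leading eigenvectors of $P$. For $r\ge n$ we take $\Pi=I$.

We also need a smoothed initial state. Under (H),
$$x_\delta:=\frac1\delta\int_0^\delta e^{As}X_0v_0\,ds\quad\text{satisfies}\quad|x_\delta-X_0v_0|\le\nu\delta^{1/8}.\tag{5}$$

**Lemma 2.2.** *Let $A=A^\top<0$ and $AP+PA=-BB^\top$, where $X_0$ is the first block of columns of $B$. For the model of order $r$ based on $P$,*
$$\|D*(Bv)\|_\infty\le2\sqrt{\tau_r}\,\|v\|_2,\qquad\|D(\cdot)x_\delta\|_\infty\le4\sqrt{\tau_r/\delta}.$$

Both lemmas are proved in Appendix A.

### 2.2 The heat model

Consider $\partial_tX=\Delta X$ on the unit square, with $\partial_nX=u(t)X$ on one side and $X=0$ on the others. The initial temperature is constant, and the output is the mean temperature. This is the homogeneous subsystem in the example of Redmann and Pontes Duff (2021).

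We use the usual finite differences. For $k\ge5$, let $h=1/(k+1)$, $T=\operatorname{tridiag}(1,-2,1)\in\mathbb R^{k\times k}$ and
$$A_1=h^{-2}(T+e_ke_k^\top),\quad A_2=h^{-2}T,\quad b=h^{-1/2}e_k,\quad a=k^{-1/2}(1,\dots,1)^\top.$$
After scaling the state and setting $v_0=1$, the *heat model* is (1) with $m=1$ and
$$A=A_1\otimes I+I\otimes A_2,\qquad N=bb^\top\otimes I,\qquad X_0=C^\top=a\otimes a.$$
Here $P_0=Q$. Thus the HSVs are the eigenvalues of $P_0$, and BT is the model based on $P_0$.

Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $-A_1$ and $-A_2$. Let $a_i,b_i$ be the coordinates of $a,b$ in the orthonormal sine eigenbasis of $A_1$, and $\xi_j$ those of $a$ in the sine eigenbasis of $A_2$. With $\vartheta_i=\frac{(2i-1)\pi}{4k+2}$,
$$\lambda_i=\frac{4\sin^2\vartheta_i}{h^2},\qquad a_i=\frac{\cot\vartheta_i}{\sqrt{k(2k+1)}},\qquad b_i=(-1)^{i-1}2\sqrt{\tfrac{k+1}{2k+1}}\cos\vartheta_i,$$
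$$\mu_j=\frac{4\sin^2(j\pi h/2)}{h^2},\qquad\xi_j=\sqrt{2h/k}\,\cot(j\pi h/2)\,\mathbf 1_{\{j\text{ odd}\}}.$$
The product eigenvectors of $A$ are denoted by $\varphi_{ij}$. We have $(2i-1)^2\le\lambda_i\lesssim i^2$, $\lambda_1\le3$, $4j^2\le\mu_j\le\pi^2j^2$, $a_i\lesssim1/i$ and $\xi_j\lesssim1/j$.

Put $F=b^\top\otimes I$, so that $N=F^\top F$. The identity $d_k^2=\sum_{i\le k}(d_i-d_{i-1})(d_i+d_{i-1})$, with $d_0=0$, gives
$$|Fx|^2\le2|x||x|_A.\tag{6}$$
Hence (H) holds with $\alpha=\frac12$ and an absolute constant $\nu$.

Define $f(t)=b^\top e^{A_1t}a$, $g(t)=b^\top e^{A_1t}b$ and $\zeta(t)=e^{A_2t}a$. Then
$$e^{-3t}\le f(t)\lesssim e^{-t/2},\qquad0\le g(t)\lesssim t^{-1/2}e^{-t/2},\qquad|\zeta(t+s)-\zeta(t)|\lesssim s^{1/8}e^{-\mu_1t}.\tag{7}$$
The last two bounds follow from the spectral formulas. The matrix $e^{A_1t}$ has nonnegative entries and row sums at most one, so $f(t)\le\min\{2,g(2t)^{1/2}\}$. The lower bound follows by comparing $a$ with the first eigenvector of $A_1$, whose entries are positive and increasing.

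Finally, the state factorizes as $x=x_1\otimes\zeta$, where $\dot x_1=(A_1+ubb^\top)x_1$ and $x_1(0)=a$. The boundary value $z=b^\top x_1$ satisfies
$$z=f+g*(uz),\qquad Nx=b\otimes z\zeta.\tag{8}$$

## 3 Gramians and their eigenvalues

### 3.1 Time-weighted Gramians for (1)

For $0\le\eta<1$, consider the linear equations
$$Z=\int_0^\infty t^\eta e^{At}Re^{At}dt,\qquad R=X_0X_0^\top+\gamma^{-2}\sum_lN_lZN_l^\top,\qquad AP_\eta+P_\eta A=-R.\tag{9}$$
We always mean the solution given by the Neumann series for $R$. For $\eta=0$ we recover (2), with $Z=P_0$. Time weights are familiar for linear systems, see Sreeram (2002). In (9), the weight acts only inside the bilinear term.

**Proposition 3.1.** *Assume (H) and $2\alpha-1<\eta<1$. There are $\gamma_0,c>0$, depending only on $m,\alpha,\nu,\eta$, such that $P_\eta$ exists for all $\gamma\ge\gamma_0$. For $r<n$ it satisfies $\tau_r\le\nu^2\Lambda_{r+1}^{-c}$, where $\Lambda_1\le\Lambda_2\le\dots$ are the eigenvalues of $-A$.*

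*Proof.* Choose $\alpha/2<\epsilon<(1+\eta)/4$ and put $J=(-A)^{-\epsilon}$. If $x$ lies in the spectral subspace of $-A$ for $[2^i,2^{i+1})$, then $[Jx]\lesssim2^{i(\alpha/2-\epsilon)}|x|$. Summing over these subspaces in (H) gives $|JN_lJ|\lesssim1$.

Moreover, $|J^{-2}e^{At}|^2\lesssim t^{-4\epsilon}e^{-t}$. For any $R\ge0$ and the corresponding $Z$, it follows that
$$\sum_l\operatorname{tr}(JN_lZN_l^\top J)\lesssim\operatorname{tr}(JRJ)\int_0^\infty t^{\eta-4\epsilon}e^{-t}dt\lesssim\operatorname{tr}(JRJ).$$
For large $\gamma_0$, the Neumann series therefore converges with $\operatorname{tr}(JRJ)\le2\nu^2$. Hence $\operatorname{tr}((-A)^{1-2\epsilon}P_\eta)=\frac12\operatorname{tr}(JRJ)\le\nu^2$. Ky Fan's principle, applied with the first $r$ eigenvectors of $-A$, gives the claim with $c=1-2\epsilon$. ∎

### 3.2 Gramians of the heat model

Define
$$\phi(s)=\widehat{g^2}(s)=\sum_{i,l}\frac{b_i^2b_l^2}{s+\lambda_i+\lambda_l},\qquad\gamma_*^2=\phi(2\mu_1),\qquad\beta=\gamma^2-\gamma_*^2.$$
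Let $w\ge0$ solve the renewal equation $\gamma^2w=t^\eta f^2+(t^\eta g^2)*w$, and put $W=\int_0^\infty w\,\zeta\zeta^\top dt$.

**Proposition 3.2.** *For the heat model, $\gamma_*^2=\frac2\pi\log k+O(1)$, and (3) holds if and only if $\beta>0$. If $\eta=0$ and $\beta>0$, or if $\eta>0$ and $\gamma\ge\gamma_0$, then*
$$R=X_0X_0^\top+bb^\top\otimes W.\tag{10}$$
*In the first case $\hat w(2\mu_1)\asymp1/\beta$. In the second case $\hat w(2\mu_1)\lesssim1$.*

*Proof.* In the eigenbasis of $A_2$, the matrix in (3) splits into the blocks
$$A_1\otimes I+I\otimes A_1-(\mu_j+\mu_{j'})I+\gamma^{-2}(b\otimes b)(b\otimes b)^\top.$$
Such a rank-one perturbation is negative definite exactly when $\gamma^2>\phi(\mu_j+\mu_{j'})$. Since $\phi$ decreases, (3) means $\beta>0$.

Each summand of $\phi(2\mu_1)$ differs from $4/(\pi^2(i^2+l^2))$ by $O((i+l)^{-3}+k^{-2})$. Summing over $i,l\le k$ gives the asymptotics.

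Next, $Fe^{At}X_0=f(t)\zeta(t)$ and $Fe^{At}(b\otimes\zeta(s))=g(t)\zeta(t+s)$. Thus the Neumann series for $R$ and $w$ correspond term by term, which proves (10). For $\eta=0$,
$$\hat w(s)=\frac{\widehat{f^2}(s)}{\beta+\phi(2\mu_1)-\phi(s)},\qquad s\ge2\mu_1.\tag{11}$$
So $W$ is finite, and (7) gives $\hat w(2\mu_1)\asymp1/\beta$. For $\eta>0$, the proof of Proposition 3.1 gives $b_1^2\xi_1^2\hat w(2\mu_1)\le\varphi_{11}^\top R\varphi_{11}\lesssim\operatorname{tr}(JRJ)\lesssim1$. ∎

**Proposition 3.3.** *In both cases of Proposition 3.2, the Gramian $P_\eta$ satisfies*
$$\tau_r\lesssim(1+\hat w(2\mu_1))\exp(-cr^{1/4}).$$

*Proof.* We use the standard approximation of an analytic semigroup on dyadic intervals. Let $0<\delta<\frac14$, $L=\log(1/\delta)$ and $S=S^\top\le-I$. For every vector $d$, some subspace of dimension $O(L^2)$ is within $\delta|d|$ of $e^{St}d$ for all $t\ge\delta$. Indeed, zero is a sufficient approximation for $t\ge L$. The range $[\delta,L]$ is covered by $O(L)$ intervals $[t_0/2,t_0]$, and on each of them the $j$th Taylor term of $e^{St}$ at $t_0$ has norm at most $2^{-j}$.

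Apply this to $S=A_1$ with the vectors $a$ and $e^{A_1\delta}b$. Since $|e^{A_1s}b|^2=g(2s)\lesssim s^{-1/2}e^{-s}$, we obtain a space $\mathcal W_1$ with
$$\int_0^\infty\operatorname{dist}(e^{A_1s}d,\mathcal W_1)^2ds\lesssim\delta^{1/2},\qquad d\in\{a,b\}.$$
Apply it also to $S=A_2+\mu_1I$ on the orthogonal complement of the first eigenvector, with the corresponding component of $a$. Adjoining that eigenvector and $a$ gives a space $\mathcal W_2$ with $\operatorname{dist}(\zeta(t),\mathcal W_2)\lesssim\delta^{1/8}e^{-\mu_1t}$ for all $t\ge0$, by (7).

By (10), $P_\eta$ is the sum of the second moment matrices of $e^{A_1t}a\otimes\zeta(t)$ with respect to $dt$ and of $e^{A_1s}b\otimes\zeta(t+s)$ with respect to $w(t)\,ds\,dt$. Its trace on the orthogonal complement of $\mathcal W_1\otimes\mathcal W_2$ is therefore $O(\delta^{1/4}(1+\hat w(2\mu_1)))$. As $\dim(\mathcal W_1\otimes\mathcal W_2)\lesssim L^4$, Ky Fan's principle finishes the proof. ∎

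## 4 Gramian-based reduction under mesh refinement

Theorems 4.1–4.4 are proved in Appendix B.

### 4.1 An error bound for the time-weighted Gramian

**Theorem 4.1.** *Assume (H), $2\alpha-1<\eta<1$, $\gamma\ge\gamma_0$ and $p>2/(1-\eta)$. For $u\in L^2\cap L^p$, the model of order $r$ based on $P_\eta$ satisfies*
$$\|x-\tilde x\|_2\le K\tau_r^{\kappa}\exp\big(K\|u\|_2^2+K\|u\|_p^p\big).$$
*The constants $K,\kappa>0$ depend only on $m,\alpha,\nu,\eta,\gamma,p$.*

For a conforming discretization, $\Lambda_{r+1}$ is at least the corresponding eigenvalue of the elliptic operator. On bounded domains, Proposition 3.1 and Theorem 4.1 thus give uniform convergence whenever (H) holds uniformly in the mesh. If $\alpha=\frac12$, every $p>2$ can be reached by taking $\eta$ small.

### 4.2 Balanced truncation of the heat model

For the standard Gramian, the parameter $\gamma$ can be removed from the exponential factor.

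**Theorem 4.2.** *There are absolute constants $K,\kappa>0$ such that, for all $k\ge5$, $\beta>0$, $r\ge1$ and $u\in L^2$, BT of the heat model satisfies*
$$\|y-\tilde y\|_2\le\|x-\tilde x\|_2\le K\big((1+\beta)\tau_r\big)^\kappa\exp\big(K\|u\|_2^2\big).$$

By Propositions 3.2 and 3.3, the resulting estimate deteriorates only if $\beta\to0$ or $\beta\to\infty$. In both cases the method itself fails.

**Theorem 4.3.** *For every $E>0$ there are $\varepsilon_0>0$ and a control with $\|u\|_2^2\le E$ that have the following property. If $k\to\infty$ along a sequence on which $\beta\to0$ or $\beta\to\infty$, then BT of the heat model satisfies*
$$\liminf\|y-\tilde y\|_2\ge\varepsilon_0\qquad\text{for every fixed }r.$$

The two failures have different causes. For $\beta\to0$, the first mode along the controlled side dominates the Gramian. For $\beta\to\infty$, the Gramian loses its bilinear term. It then cannot separate two modes with the same limiting eigenvalue, although the control does. Such a pair exists because $9^2+2^2=7^2+6^2$.

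### 4.3 The optimal rate and the choice of $\gamma$

**Theorem 4.4.** *For every $E>0$ there is $K_E$ such that the following holds for each $r\ge1$ and all sufficiently large $k$, depending on $r$ and $E$. If $y$ is the output of the heat model and $\tilde y$ that of any system of the form (1) with $r$ states, then*
$$\sup\big\{\|y-\tilde y\|_2:\ \|u\|_2^2\le E,\ \|u\|_\infty\le1\big\}\ge\exp(-K_Er^{1/4}).$$

We can now answer the question of the introduction.

**Theorem 4.5.** *Fix $E>0$. For each $k\ge5$ choose $\gamma_k>\gamma_*(k)$, and put $\beta_k=\gamma_k^2-\gamma_*(k)^2$. Let $\mathcal E_r$ be the supremum of $\|y-\tilde y\|_2$ for BT of the heat model at order $r$, taken over all $k\ge5$ and all $\|u\|_2^2\le E$. The following are equivalent:*

1. *$\mathcal E_r\to0$ as $r\to\infty$.*
2. *$0<\inf_k\beta_k$ and $\sup_k\beta_k<\infty$.*
3. *There are $c,K>0$ with $\exp(-Kr^{1/4})\le\mathcal E_r\le K\exp(-cr^{1/4})$ for all $r\ge1$.*

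*Now fix $\eta\in(0,1)$, $\gamma\ge\gamma_0$ and $p>2/(1-\eta)$. The models based on $P_\eta$ satisfy statement 3, with the controls restricted by $\|u\|_2^2+\|u\|_p^p\le E$.*

*Proof.* Propositions 3.2 and 3.3 and Theorem 4.2 give
$$\|y-\tilde y\|_2\lesssim(\beta+\beta^{-1})^\kappa\exp\big(K\|u\|_2^2-cr^{1/4}\big).\tag{12}$$
Together with Theorem 4.4, this shows that 2 implies 3. Clearly 3 implies 1. If 2 fails, then $\beta_k$ tends to $0$ or $\infty$ along a subsequence, and Theorem 4.3 excludes 1. The last claim follows from Propositions 3.2 and 3.3, Theorem 4.1, and Theorem 4.4 with $E/2$ in place of $E$. ∎

**Remark.** The rule $\gamma^2=\phi(2\mu_1)+1$ is explicit and attains the optimal power of $r$. Other choices lose accuracy only slowly: by (12), an order of size $(1+E+|\log\beta|+|\log\varepsilon|)^4$ still gives accuracy $\varepsilon$. The exponents $\kappa$ from our proofs are small, so the bounds describe convergence and are not meant as numerical error estimators. Additive inputs and singular perturbation approximation are not covered.

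## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 2.1

Let $M$ denote any factor of the form $e^{K\|u\|_q^q}$. Young's inequality gives $|u|[d]^2\le\epsilon|d|_A^2+K_\epsilon|u|^q|d|^2$ for every $\epsilon>0$. Hence
$$\tfrac{d}{dt}|x|^2\le-|x|_A^2+K|u|^q|x|^2,$$
and likewise for $\tilde x$. Gronwall's lemma yields the decay estimate and $\int_0^\infty|x|_A^2\le M|x(0)|^2$.

More generally, suppose that two functions $d,d'$ satisfy $\frac d{dt}|d|^2\le-2|d|_A^2+K|u|([d]^2+[d']^2)$. The same argument and Hölder's inequality give
$$\|d\|_\infty^2+\int_0^\infty|d|_A^2\lesssim M\Big(|d(0)|^2+\|d'\|_\infty^{2-2\alpha}\Big(\int_0^\infty|d'|_A^2\Big)^\alpha\Big).\tag{13}$$

The function $\check x=x-\rho$ solves $\dot{\check x}=\Pi A\check x+\Pi\sum_lu_lN_lx$ with $\check x(0)=\Pi x(0)$. Applying (13) to $(\check x,x)$ shows that $\|\rho\|_\infty^2+\int_0^\infty|\rho|_A^2\lesssim M$.

The difference $d=\check x-\tilde x$ solves $\dot d=\Pi Ad+\Pi\sum_lu_lN_l(d+\rho)$ with $d(0)=0$. Applying (13) to $(d,\rho)$ yields $\|x-\tilde x\|_\infty\lesssim M\|\rho\|_\infty^{1-\alpha}$. The decay estimate gives $\|x-\tilde x\|_1\lesssim M$, and the claim follows by interpolation. ∎

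### A.2 Proof of Lemma 2.2

We use the sum-and-difference argument known from the time-domain analysis of BT, see Sandberg and Rantzer (2004).

The range of $P$ is $A$-invariant and contains that of $B$. If $r\ge\operatorname{rank}P$, then $D(t)B=0$. Otherwise we restrict to this range and assume $P=\operatorname{diag}(\theta_i)>0$.

Let $A_{(j)},B_{(j)},P_{(j)}$ be the blocks belonging to the first $j$ coordinates. They satisfy the same Lyapunov equation, so
$$2d^\top P_{(j)}A_{(j)}d\le0,\qquad2d^\top P_{(j)}^{-1}(A_{(j)}d+B_{(j)}v)\le|v|^2.$$
Let $x^j$ solve $\dot x^j=A_{(j)}x^j+B_{(j)}v$ with $x^j(0)=0$, padded with zeros where needed. Then $|P^{-1/2}x^j(t)|\le\|v\|_2$.

The vectors $x_\pm=x^j\pm x^{j-1}\in\mathbb R^j$ have the same last entry. For a scalar function $\omega$, they satisfy
$$\dot x_-=A_{(j)}x_-+\omega e_j,\qquad\dot x_+=A_{(j)}x_++2B_{(j)}v-\omega e_j.$$
The terms with $\omega$ therefore cancel in
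$$\tfrac d{dt}\big(x_-^\top P_{(j)}x_-+\theta_j^2x_+^\top P_{(j)}^{-1}x_+\big)\le4\theta_j^2|v|^2.$$
Thus $|P^{1/2}(x^j-x^{j-1})|\le2\theta_j\|v\|_2$. For $d=x^n-x^r=D*(Bv)$, summation over $j>r$ gives
$$|d|^2\le|P^{1/2}d|\,|P^{-1/2}d|\le4\tau_r\|v\|_2^2.$$

For the second claim, apply the identity $D(t)e^{As}=D(t+s)-e^{\Pi A\Pi t}\Pi D(s)$ to $X_0v_0$ and average over $s\in[0,\delta]$. By the first claim with the input $\delta^{-1}\mathbf 1_{[0,\delta]}(v_0,0)$, each of the two terms has norm at most $2\sqrt{\tau_r/\delta}$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

Let $M$ denote any factor $\exp(K\|u\|_2^2+K\|u\|_p^p)$. Since $2\le q<p$, it dominates the factor in Lemma 2.1. Let $0<\delta\le1$. By (5) and Lemma 2.1, replacing the initial state by $x_\delta$ changes $x$ and $\tilde x$ by $O(M\delta^{1/8})$ in $L^2$. We make this replacement.

Put $B=[X_0,\gamma^{-1}N_1Z^{1/2},\dots,\gamma^{-1}N_mZ^{1/2}]$, so that $R=BB^\top$. The range of $Z$ is the smallest $A$-invariant space containing the range of $B$. It is therefore invariant under each $N_l$ and contains $x(t)$. Write $x=Z^{1/2}\chi$ with $\chi$ in this range.

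Set $v=(\delta^{-1}v_0,0,\dots,0)$ on $[-\delta,0)$ and $v=(0,\gamma u_1\chi,\dots,\gamma u_m\chi)$ on $[0,\infty)$. Then $x(t)=\int_{-\delta}^te^{A(t-s)}Bv(s)\,ds$. The Cauchy–Schwarz inequality gives
$$(d^\top x(t))^2\le d^\top Zd\int_{-\delta}^t(t-s)^{-\eta}|v(s)|^2ds$$
for every $d$. Taking $d=Z^+x(t)$, where $Z^+$ is the pseudoinverse, we find
$$|\chi(t)|^2\le K\delta^{-2}+\gamma^2\int_0^t(t-s)^{-\eta}|u(s)|^2|\chi(s)|^2ds.$$

Since $\eta<1-2/p$, Hölder's inequality bounds the integral of $(t-s)^{-\eta}|u(s)|^2$ over an interval $I\subset[0,t]$ by $\|u\|_{L^2(I)}^2+K\|u\|_{L^p(I)}^2$. Split $[0,\infty)$ into $O(1+\|u\|_2^2+\|u\|_p^p)$ consecutive intervals $I_j$ on which this quantity is at most $1/(2\gamma^2)$. The numbers $\Xi_j=\sup_{I_j}|\chi|^2$ are finite and satisfy
$$\Xi_j\le K\delta^{-2}+\tfrac12\sum_{i\le j}\Xi_i,\qquad\text{hence}\qquad\Xi_j\le2^jK\delta^{-2}.$$

Thus $\|v\|_{L^2(0,\infty)}\lesssim M/\delta$, and Lemma 2.2 gives $\|\rho\|_\infty\lesssim M\sqrt{\tau_r}/\delta$. By Lemma 2.1, the total error is at most
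$$KM\big(\delta^{1/8}+(\sqrt{\tau_r}/\delta)^{(1-\alpha)/2}\big).$$
For $0<\tau_r\le1$ choose $\delta=\tau_r^{1/4}$, and for $\tau_r=0$ let $\delta\to0$. For $\tau_r>1$, the decay estimate of Lemma 2.1 suffices. ∎

### B.2 Proof of Theorem 4.2

Let $M$ denote any factor $e^{K\|u\|_2^2}$. By (10), Lemma 2.2 applies to $P_0$ with $B=[X_0,\ b\otimes W^{1/2}]$. We approximate $uNx$ by a term of the form $Bv$.

*Step 1: the boundary value.* By the Hardy–Littlewood–Sobolev inequality, convolution with $t^{-1/2}$ is bounded from $L^{8/5}$ to $L^8$ (Lieb & Loss, 2001, Theorem 4.3). For every interval $I$, (7) therefore gives
$$\|g*(uz\mathbf 1_I)\|_8\le K\|u\|_{L^2(I)}\|z\|_{L^8(I)}.$$
Split $[0,\infty)$ into $O(1+\|u\|_2^2)$ consecutive intervals with $K\|u\|_{L^2(I_j)}\le\frac12$. By (8),
$$\|z\|_{L^8(I_j)}\le\|f\|_8+\tfrac12\sum_{i\le j}\|z\|_{L^8(I_i)}.$$
As in B.1, this yields $\|z\|_8\lesssim M$.

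*Step 2: a lower bound for $W$.* We have $w=U*f^2$ for the positive measure $U=\sum_{j\ge0}\gamma^{-2j-2}(g^2)^{*j}$. For $s\ge2\mu_1$, its Laplace transform is
$$\hat U(s)=\big(\beta+\phi(2\mu_1)-\phi(s)\big)^{-1}.$$
Since $g(t)^2\lesssim1/t$, we have $\phi(2\mu_1)-\phi(s)\lesssim\log s$. For $s_1=2\mu_1+1$, the first summand of $\phi$ shows that $\phi(2\mu_1)-\phi(s_1)\ge c$.

Now use $U([0,\delta])\ge\hat U(s)-e^{-(s-s_1)\delta}\hat U(s_1)$ with $s=\delta^{-2}$. For all $\delta$ below an absolute constant $\delta_0$, this gives
$$(1+\beta)\,U([0,\delta])\ge\frac c{\log(1/\delta)}-Ke^{-1/\delta}\ge\delta.$$

Let $\zeta_\delta(t)$ be the mean of $\zeta(t+s+s')$ over $[0,\delta]^2$ with respect to $U(ds)\,ds'$. Jensen's inequality and (7) yield
$$|\zeta_\delta(t)-\zeta(t)|\lesssim\delta^{1/8}e^{-t},\qquad\zeta_\delta(t)\zeta_\delta(t)^\top\le\frac{e^{6(t+\delta)}}{\delta\,U([0,\delta])}\,W.$$
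Consequently $\zeta_\delta(t)=W^{1/2}\chi(t)$ with $|\chi(t)|\lesssim\sqrt{1+\beta}\,\delta^{-1}e^{3t}$.

*Step 3: splitting the forcing.* Let $\Omega=\{t\le\log(1/\delta):|z(t)|\le1/\delta\}$. By (8),
$$uNx=Bv+F^\top(u\omega),\qquad v=(0,uz\mathbf 1_\Omega\chi),\qquad\omega=z(\zeta-\mathbf 1_\Omega\zeta_\delta).$$
Step 2 gives $\|v\|_2\lesssim\sqrt{1+\beta}\,\delta^{-5}\|u\|_2$. Treating the sets $\Omega$, $\{t>\log(1/\delta)\}$ and $\{|z|>1/\delta\}$ separately, we obtain
$$\|\omega\|_4\lesssim\delta^{1/8}\|z\|_8+\delta\|z\|_8+\delta\|z\|_8^2\lesssim M\delta^{1/8}.$$

Let $d$ solve $\dot d=Ad+F^\top(u\omega)$, or its Galerkin projection, with $d(0)=0$. Put $\mathcal N^2=\|d\|_\infty^2+\int_0^\infty|d|_A^2$. By (6), $\|Fd\|_4\le\mathcal N$. The energy identity then gives $\mathcal N^2\le3\|u\|_2\|\omega\|_4\,\mathcal N$. Hence $\|D*F^\top(u\omega)\|_\infty\lesssim M\delta^{1/8}$.

Combining this with Lemma 2.2 and (5), we arrive at
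$$\|\rho\|_\infty\lesssim M\Big(\delta^{1/8}+\delta^{-5}\sqrt{(1+\beta)\tau_r}\Big).$$
Choose $\delta=((1+\beta)\tau_r)^{1/11}$ and apply Lemma 2.1. If this value is zero, let $\delta\to0$. If it is at least $\delta_0$, the decay estimate of Lemma 2.1 suffices. The output bound follows from $|C|=1$. ∎

### B.3 Proof of Theorem 4.3

*Step 1: a lost direction.* By (10),
$$\varphi_{ij}^\top P_0\varphi_{i'j'}=\xi_j\xi_{j'}\,\frac{a_ia_{i'}+b_ib_{i'}\hat w(\mu_j+\mu_{j'})}{\lambda_i+\lambda_{i'}+\mu_j+\mu_{j'}}.\tag{14}$$
As $k\to\infty$, we have $\lambda_i\to\pi^2(i-\frac12)^2$ and $\mu_j\to\pi^2j^2$. The numbers $a_i,b_i,\xi_1,\xi_3$ have nonzero limits.

Consider the block $j=j'=1$, $i,i'\le r$ of (14). The Cauchy matrix $[(\lambda_i+\lambda_{i'}+2\mu_1)^{-1}]$ has a positive definite limit. Hence $\theta_r\ge c_r(1+1/\beta)$ for large $k$, with some $c_r>0$. For any vector $d$,
$$|\Pi d|^2\le\frac{d^\top P_0d}{c_r(1+1/\beta)}.$$

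If $\beta\to0$, take $d=\varphi_{13}$. Then $d^\top P_0d\lesssim1$, because $\hat w(2\mu_3)\lesssim1$ by (11). If $\beta\to\infty$, take
$$d=\frac{\varphi_{51}}{a_5\xi_1}-\frac{\varphi_{43}}{a_4\xi_3}.$$
Both $\ell=\lambda_5+\mu_1$ and $\ell'=\lambda_4+\mu_3$ tend to $85\pi^2/4$. By (14),
$$d^\top P_0d=\frac1{2\ell}+\frac1{2\ell'}-\frac2{\ell+\ell'}+O(1/\beta)\to0.$$
In both cases $|d|\asymp1$ and $\Pi d\to0$.

*Step 2: a control that needs this direction.* Consider first the constant control $-\epsilon$, with small $\epsilon\in(0,1]$. Put $H=-A+\epsilon N\ge I$ and $\bar x=H^{-1}X_0$. Solving a rank-one system for each $j$ gives
$$\varphi_{ij}^\top\bar x=\xi_j\frac{a_i-\epsilon b_i\bar z_j}{\lambda_i+\mu_j},\qquad\bar z_j=\frac{\hat f(\mu_j)}{1+\epsilon\hat g(\mu_j)}.$$
By (7), $\bar z_1,\bar z_3\asymp1$. In the first case, $d^\top\bar x\ge c$ for small $\epsilon$. In the second case,
$$d^\top\bar x=\frac1\ell-\frac1{\ell'}-\epsilon\Big(\frac{b_5\bar z_1}{a_5\ell}-\frac{b_4\bar z_3}{a_4\ell'}\Big),$$
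and $b_5>0>b_4$. So in both cases $|d^\top\bar x|\ge c\epsilon$ for large $k$. Since $|\bar x|\le1$ and $\Pi d\to0$, it follows that $|(I-\Pi)\bar x|\ge c\epsilon$ for large $k$, with $c$ independent of $r$.

The vector $\bar x_r=\int_0^\infty\tilde x\,dt$ is the $H$-orthogonal projection of $\bar x$ onto the range of $\Pi$. Therefore
$$\int_0^\infty(y-\tilde y)\,dt=(\bar x-\bar x_r)^\top H(\bar x-\bar x_r)\ge c\epsilon^2.$$
As $|y(t)|,|\tilde y(t)|\le e^{-t}$, the integral up to $t_*=\log(4/(c\epsilon^2))$ is at least $c\epsilon^2/2$. By causality, the control $u=-\epsilon\mathbf 1_{[0,t_*]}$ produces an $L^2$ error of at least $c\epsilon^2/(2\sqrt{t_*})$. Its energy $\epsilon^2t_*$ is at most $E$ for small $\epsilon$. ∎

### B.4 Proof of Theorem 4.4

We make the classical Hankel rank argument quantitative. Let $L$ be an integer with $L^4>r$, larger than a constant depending on $E$. Put
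$$\sigma_i=e^{-5L+i/L},\qquad t_j=e^{-3L+j/L},\qquad d_{ij}=e^{A_1\sigma_i}b\otimes\zeta(t_j),\qquad1\le i,j\le L^2.$$
By (7), $|d_{ij}|\le e^{KL}$.

*Step 1: for large $k$, the Gram matrix of the $d_{ij}$ is at least $e^{-KL}I$.* The inequality of Ingham (1936) states that, for real numbers $\omega_l$ with mutual distances at least $\Delta$,
$$\int_{-2\pi/\Delta}^{2\pi/\Delta}\Big|\sum_lc_le^{\mathrm i\omega_lt}\Big|^2dt\ge\frac c\Delta\sum_l|c_l|^2.$$
Suppose that the points $s_l\in(0,1]$ have logarithms separated by at least $1/(2L)$. For real $c_l$, Plancherel's formula for the Mellin transform gives
$$\sum_{l,l'}\frac{\sqrt\pi\,c_lc_{l'}}{\sqrt{s_l+s_{l'}}}=\int_0^\infty\Big|\sum_lc_le^{-\lambda s_l}\Big|^2\frac{d\lambda}{\sqrt\lambda}=\frac1{2\pi}\int_{\mathbb R}\big|\Gamma(\tfrac14+\mathrm it)\big|^2\Big|\sum_lc_ls_l^{-1/4-\mathrm it}\Big|^2dt.$$
By Stirling's formula, $|\Gamma(\frac14+\mathrm it)|\ge ce^{-2|t|}$. Ingham's inequality therefore implies
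$$\big[(s_l+s_{l'})^{-1/2}\big]\ge e^{-KL}I.\tag{15}$$

The Gram matrix of the $d_{ij}$ is $[g(\sigma_i+\sigma_{i'})]\otimes[\psi(t_j+t_{j'})]$, where $\psi=a^\top\zeta$. As $k\to\infty$, the functions $g,\psi$ converge pointwise on $(0,\infty)$ to limits $g_\infty,\psi_\infty$. The spectral formulas and Poisson summation give
$$g_\infty(t)=2\sum_{i\ge1}e^{-\pi^2(i-1/2)^2t}=\frac1{\sqrt{\pi t}}\sum_{l\in\mathbb Z}(-1)^le^{-l^2/t},\qquad-\psi_\infty'(t)=4g_\infty(4t).$$
For $t\lesssim e^{-2L}$, the terms with $l\ne0$ contribute $O(\exp(-ce^{2L}))$. For large $L$, (15) thus yields $[g_\infty(\sigma_i+\sigma_{i'})]\ge e^{-KL}I$.

For the second factor, write
$$[\psi_\infty(t_j+t_{j'})]=8\int_0^\infty\big[g_\infty(4(t_j+t_{j'}+2s))\big]\,ds.$$
The integrand is positive semidefinite. For $s\le e^{-3L}$, the logarithms of the points $t_j+s$ are separated by at least $1/(2L)$, so (15) applies again. This factor is therefore also at least $e^{-KL}I$. After enlarging $K$, both bounds hold for all large $k$.

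*Step 2: producing $d_{ij}$ by pulses.* Let $\delta=e^{-K_1L}$, with $K_1$ a large absolute constant, and let $s\in[0,\delta]$. On $[0,t_j+s]$, let $u_{ij}^s$ be the indicator function of the interval $I$ of length $\delta$ that ends at $t_j+s-\sigma_i$. The final state differs from the uncontrolled one by
$$d_{ij}^s=\Big(\int_Iz(t)\,e^{A_1(t_j+s-t)}b\,dt\Big)\otimes\zeta(t_j+s).$$
Since the control is nonnegative, (7) and (8) give $z\ge f\ge\frac12$ on $I$. Also $|A_1e^{A_1t}b|\lesssim t^{-5/4}$. Together with (7), this shows that
$$d_{ij}^s=\Big(\int_Iz\,dt\Big)\big(d_{ij}+O(\delta^{1/8}e^{KL})\big),\qquad\int_Iz\,dt\ge\frac\delta2.$$
For sufficiently large $K_1$, Step 1 implies that the $L^4\times L^4$ matrix $\mathcal H(s)=[\langle d_{i'j'}^s,d_{ij}^0\rangle]$ has smallest singular value at least $\delta^2e^{-KL}$.

*Step 3: comparing ranks.* Apply $u_{ij}^0$, followed by the time reversal of $u_{i'j'}^s$, and then zero. Switching each of the two pulses on or off gives four controls. They do not depend on $s$, are bounded by one, and have energy at most $2\delta\le E$.

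Since $A$ and $N$ are symmetric, time reversal of a control transposes its transition matrix. As $C=X_0^\top$, the alternating sum of the four outputs at time $t_j+t_{j'}+s$ is the corresponding entry of $\mathcal H(s)$.

For a system with $r$ states, the same sums form a matrix $\tilde{\mathcal H}(s)$ that factors through $\mathbb R^r$. Its rank is less than $L^4$, so $\|\mathcal H(s)-\tilde{\mathcal H}(s)\|_F\ge\delta^2e^{-KL}$. Let $\mathcal E$ be the supremum in the theorem. Squaring and integrating over $s\in[0,\delta]$ gives
$$\delta^5e^{-2KL}\le16L^8\mathcal E^2.$$
Thus $\mathcal E\ge e^{-K'L}$ with an absolute constant $K'$. Taking the smallest admissible $L$ proves the theorem. ∎

## References

Becker, S., & Hartmann, C. (2019). Infinite-dimensional bilinear and stochastic balanced truncation with explicit error bounds. *Math. Control Signals Syst.*, 31. arXiv:1806.05322.

Benner, P., & Damm, T. (2011). Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems. *SIAM J. Control Optim.*, 49(2), 686–711.

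Caravenna, F., Sun, R., & Zygouras, N. (2023). The critical 2d stochastic heat flow. *Invent. Math.*, 233, 325–460.

Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 41, 367–379.

Lieb, E. H., & Loss, M. (2001). *Analysis* (2nd ed.). American Mathematical Society.

Redmann, M. (2021). Bilinear systems – A new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties. *SIAM J. Control Optim.*, 59(4), 2477–2497.

Redmann, M., & Pontes Duff, I. (2021). Model order reduction for bilinear systems with non-zero initial states – different approaches with error bounds. arXiv:2107.04269.

Redmann, M., & Pontes Duff, I. (2022). Full state approximation by Galerkin projection reduced order models for stochastic and bilinear systems. *Appl. Math. Comput.*, 420. arXiv:2102.07534.

Sandberg, H., & Rantzer, A. (2004). Balanced truncation of linear time-varying systems. *IEEE Trans. Autom. Control*, 49(2), 217–229.

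Sreeram, V. (2002). Frequency response error bounds for time-weighted balanced truncation. *Proc. 41st IEEE Conference on Decision and Control*.

Wei, R., & Yu, J. (2024). The critical disordered pinning measure. arXiv:2402.17642.
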